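\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\capra}{\mathfrak{c}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\ind}{ind}

\title{Algebraic Sparsity, Source Norms\\ and Exact Convex Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
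Sparse vectors, low rank matrices, low rank tensors and short sums of
exponentials all lie in algebraic cones. We show that every such notion of
sparsity has a norm that does for it what the $\ell_1$ norm does for the
$\ell_0$ pseudonorm. If a set lies in an algebraic cone of dimension~$k$ and
degree~$D$, there is a norm, chosen before the signal and the measurements,
whose minimization recovers any given point of the set from
$O\bigl(k^3(k+\log D)\bigr)$ Gaussian measurements. Recovery is exact and
stable. The bound does not depend on the ambient dimension, on the
singularities of the cone or on the covariance of the measurements. It is optimal
in~$D$, and within a factor $O(k^3)$ of the best possible. The main step is the
construction of a convex function with a unit kink along a given real algebraic
hypersurface, whose Lipschitz constant is polynomial in the degree and
exponential in a power of the dimension.
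\end{abstract}

\section{Introduction}

A notion of sparsity is described by a sequence of cones: the level sets of the
$\ell_0$ pseudonorm, of the rank of matrices, of the rank of tensors, and so on.
In the first two cases, the $\ell_1$ norm and the nuclear norm are exact convex
substitutes. Minimizing them under a few random linear constraints returns the
sparse solution itself \cite{CRPW,ALMT}. One would like to know whether this is a
privilege of two very symmetric examples.

Chancelier and De~Lara \cite{CDL} attach to \emph{any} norm on~$\RR^d$, called
the source norm, a conjugacy (Capra) and a sequence of coordinate-$k$ norms. They
show that the Capra-subdifferentials of the sparsity constraints are the normal
cones to the unit balls of these norms. Their construction makes sense for other
cones, and it leaves the source norm free. As exact recovery is governed by the
size of the normal cones, we are led to the following question. Given a notion
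of sparsity, can the source norm be chosen so that \emph{all} these cones are
large?

The usual recipes do not give such a norm. The Euclidean source norm generates
the atomic norms of~\cite{CRPW}. For $k$-sparse vectors with $k\geq2$, this is the
$k$-support norm, which cannot recover $1$-sparse vectors. Traonmilin, Gribonval
and Vaiter \cite{TGV} ask for the best convex regularizer of a general cone. They
reduce the search to gauges whose atoms lie in the cone, and obtain optimality
results for sparse and low rank models. Combinations of norms suited to simpler structures can be
far from optimal \cite{OJFEH,KSJ}. For tensors, the guarantees for norms of
matricizations are exponential in the order~\cite{MHWG}. With correlated
measurements, even ordinary sparse vectors can defeat all preconditioned
$\ell_1$ norms~\cite{KKMR}.

We answer the question positively for all algebraic cones, with a bound that is
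polynomial in the dimension of the cone and logarithmic in its degree. We know of
no earlier general bound of this kind. For instance, one norm recovers tensors of
order~$q$, side~$n$ and any rank~$r$ from $O((qnr)^4\log q)$ measurements, with no
assumption on the factors. The result has three limits. The power of the dimension
does not match our lower bound. The guarantee holds for each fixed signal, and not
for all signals at once. Finally, we prove that the norm exists, and not that it is
easy to evaluate.

Sect.~\ref{sec:models} defines algebraic models and states the main theorem.
Sect.~\ref{sec:kink} contains the main difficulty, the construction of a convex
function with a kink along an algebraic hypersurface.
In Sect.~\ref{sec:norm}, this function serves to cut a cone into few almost flat
classes, and optimal transport then yields the source norm.
Sect.~\ref{sec:recovery} draws the consequences for recovery and denoising.
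The classical facts that we use, labelled (A1) to (A8), are stated in
Appendix~\ref{app}.

\section{Algebraic models and their norms}
\label{sec:models}

We first describe the sets under study, then the norms that a source norm generates
from them, and finally the main result. Throughout, $|\cdot|$ is the Euclidean
(or Frobenius) norm, $\pr_T$ is the orthogonal projection onto a subspace~$T$, and
$G$ is a standard Gaussian vector, with law~$\gamma$. The letter~$C$ stands for
absolute constants, which may change from one occurrence to the next.

\paragraph{Algebraic models.}
An \emph{algebraic cone} is the common zero set in~$\CC^d$ of homogeneous
polynomials. The degree of an algebraic set is the sum of the degrees of its
irreducible components.

\begin{definition}
Let $k,D\geq1$ be integers. A set $\Sigma\subset\RR^d$ is a \emph{$(k,D)$-model}
if it is contained in an algebraic cone of dimension at most~$k$ and degree at
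most~$D$.
\end{definition}

By (A1), every linear image of a $(k,D)$-model is a $(k,D)$-model. Also, a cone
parametrized by a polynomial mapping of degree~$q$ in $k$ variables is a
$(k,q^k)$-model. Examples are listed in Table~\ref{tab}.

\paragraph{Norms generated by a source norm.}
Let $\tn{\cdot}$ be a norm with unit sphere~$\mathbb S$, and let $\Sigma$ be a closed
symmetric cone that spans~$\RR^d$. Denote by $\tn{\cdot}_\Sigma$ the norm whose
unit ball is the convex hull of $\Sigma\cap\mathbb S$. For the level sets
of~$\ell_0$, these are the coordinate-$k$ norms of~\cite{CDL}. The dual norm of
$\tn{\cdot}_\Sigma$ is the conjugate of the characteristic
function~$\delta_\Sigma$ for the Capra coupling $\capra(x,y)=\ps{x}{y}/\tn{x}$.
We have $\tn{\cdot}\leq\tn{\cdot}_\Sigma$, with equality on~$\Sigma$. Hence
\begin{equation}
\partial\tn{\cdot}(x)\subset\partial\tn{\cdot}_\Sigma(x)\subset
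\partial_{\capra}\delta_\Sigma(x)
=\{y : \delta_\Sigma^{\capra}(y)=\capra(x,y)\},
\qquad \forall x\in\Sigma\setminus\{0\}.
\label{eq:capra}
\end{equation}

\paragraph{The main result.}
The following theorem makes the three sets in~\eqref{eq:capra} large, for all
sparsity levels at the same time.

\begin{theorem}
\label{th:main}
For $r=1,\ldots,s$, let $\Sigma_r\subset\RR^d$ be a $(k_r,D_r)$-model, and put
\[
\kappa_r=k_r^3(k_r+\log D_r)+k_r\log(2d)+\log r .
\]
There is a strictly convex norm $\tn{\cdot}$ on $\RR^d$ such that
\begin{equation}
\EE\dist^2\bigl(G,\partial\tn{\cdot}(x)\bigr)\leq C\kappa_r,
\qquad \forall r,\ \forall x\in\Sigma_r .
\label{eq:main}
\end{equation}
For a single $(k,D)$-model, the right hand side can be replaced by
$Ck^3(k+\log D)$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{||l||c|c|c||}
\hline\hline
model $\Sigma_r$ & $k_r$ & $\log D_r$ & order of $\kappa_r$\\
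\hline\hline
$\ell_0\leq r$ & $r$ & $r\log d$ & $r^4\log d$\\ \hline
sums of $r$ complex exponentials & $2r$ & $2r\log d$ & $r^4\log d$\\ \hline
tensor rank $\leq r$ in $(\RR^n)^{\otimes q}$ & $qnr$ & $qnr\log q$ & $(qnr)^4\log q$\\ \hline
tensor train ranks $\leq r$ & $qnr^2$ & $qnr^2\log q$ & $(qnr^2)^4\log q$\\
\hline\hline
\end{tabular}
\caption{Examples, for $d,q\geq2$. The bounds also hold after any linear mapping.
For the first two rows, better bounds are known in particular coordinates
\cite{CRPW,CQXY}.}
\label{tab}
\end{table}

No general bound can be of smaller order than $k+\log D$. Indeed, if $\Sigma$ is a
subspace of dimension~$k$, the restriction of the norm to~$\Sigma$ is differentiable
at some point, and there the left hand side of~\eqref{eq:main} is at least~$k$.
If $\Sigma$ is the union of the axes of~$\RR^D$, let $e_i$ be a basis vector of
largest norm. Every subgradient~$y$ at~$e_i$ satisfies $|y_l|\leq y_i$ for all~$l$.
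So the distance in~\eqref{eq:main} is at least $(\max_l|G_l|-G_i)/2$, whose mean
is of order $\sqrt{\log D}$.

\section{Convex functions with a kink along a hypersurface}
\label{sec:kink}

In \S\ref{ss:def}, we state the result and introduce two families of constants.
Each family is bounded in terms of the other in \S\ref{ss:alpha} and
\S\ref{ss:beta}, and the recursion is solved in \S\ref{ss:end}.

\subsection{Kinks and dominated fields}
\label{ss:def}

\paragraph{Kinks.}
A finite convex function $g$ has the \emph{kink}~$\nu$ at~$p$ if
$\nu\in\partial g(p)-\partial g(p)$. Equivalently,
$g'(p;h)+g'(p;-h)\geq|\ps{\nu}{h}|$ for all~$h$. The midpoint~$b$ of two
subgradients that differ by~$\nu$ satisfies
\begin{equation}
g(p+h)\geq g(p)+\ps{b}{h}+\tfrac12|\ps{\nu}{h}|,\qquad\forall h .
\label{eq:kink}
\end{equation}
By (A8), kinks pass to limits in $(g,p,\nu)$ when the Lipschitz constants are
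bounded.

\begin{theorem}
\label{th:kink}
Let $P$ be a polynomial of degree at most~$D$ on~$\RR^N$. There is a convex function
on~$\RR^N$, with Lipschitz constant at most $\exp\bigl(CN^2(N+\log D)\bigr)$, that has
the kink $\nabla P(p)/|\nabla P(p)|$ at every zero~$p$ of~$P$ where
$\nabla P(p)\neq0$.
\end{theorem}

The sets on which a convex function can have nonzero kinks were described by
Zaj\'{\i}\v{c}ek~\cite{Zaj}. Here, the kinks have size one, and the Lipschitz
constant does not depend on the coefficients of~$P$.

\paragraph{Manifolds of bounded degree.}
We fix~$N$. Let $0\leq j<N$ and $\delta\geq2$. A \emph{$(j,\delta)$-manifold}~$V$ is
the set of points of~$\RR^N$ where given polynomials $P_1,\ldots,P_{N-j}$, with
$\sum\deg P_i\leq\delta$, vanish and have independent gradients.

Let $x:\RR^N\to\RR^j$ be linear, and let $J$ be the Jacobian determinant of
$(P_1,\ldots,P_{N-j},x)$. On $U=V\cap\{J\neq0\}$, the mapping~$x$ provides local
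coordinates, and derivatives of functions on~$U$ are taken in these coordinates. By
Cramer's rule, the derivatives of a polynomial~$a$ are quotients by~$J$ of polynomials
of degree at most $\delta+\deg a-1$. So the first and second derivatives of a
\emph{linear} form are quotients by $J$ and~$J^3$ of polynomials of degrees at most
$\delta$ and~$3\delta$.

\paragraph{Dominated fields.}
Let $Q$ be a Radon measure on~$U$ whose values are quadratic forms on~$\RR^j$. We write
$[Q]\leq\Lambda$ if there is a $\Lambda$-Lipschitz convex function~$g$ on~$\RR^j$ whose
Hessian measure satisfies $D^2g\pm Q\succeq0$ in every chart. Thus, the same~$g$
serves for all the sheets of~$U$. When $Q$ is a measurable field, the condition
reads $\pm Q(q)\preceq\nabla^2g(x(q))$ for almost all~$q$, where $\nabla^2g$ is the density of
the absolutely continuous part of~$D^2g$.

The quantity $[Q]$ is subadditive and homogeneous, and it does not increase when a field
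is multiplied by a function with values in $[-1,1]$. The set
$\{Q:[Q]\leq\Lambda\}$ is convex, and it is closed in the sense of distributions
by~(A8). By the Hahn--Banach theorem, it is therefore stable under averaging
with respect to a probability measure.

\begin{definition}
We denote by $\alpha_j(\delta)$ and $\beta_j(\delta)$ the least constants in
$[0,+\infty]$ such that, for every $(j,\delta)$-manifold~$V$, the following hold.
\begin{itemize}
\item For every linear $\pi:\RR^N\to\RR^{j+1}$, there is an
$\alpha_j(\delta)$-Lipschitz convex function on~$\RR^{j+1}$ that has the kink~$\nu$
at~$\pi q$ whenever $q\in V$ and $\pi T_qV$ is a hyperplane with unit normal~$\nu$.
\item For all linear $x:\RR^N\to\RR^j$ and $f:\RR^N\to\RR$, and all $t>0$, we have
$[\one_{\{|\nabla f|<t\}}\nabla^2f]\leq t\beta_j(\delta)$ on~$U$.
\end{itemize}
\end{definition}

Both constants are nondecreasing in~$\delta$. We set $\alpha_{-1}=\beta_0=0$.

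\subsection{From Hessians to kinks}
\label{ss:alpha}

The distance to a hypersurface has the desired kink, but it also has concave kinks
where the nearest point jumps. We remove them by summing, with signs, over all
critical points of the distance, as in Euler integration~\cite{BG}. With the
$\ell_1$ distance, each term is affine in at least one variable. The description
of critical points as zeros of a piecewise smooth field is in the style of
Kojima~\cite{Koj}.

\begin{proposition}
\label{pr:alpha}
For $0\leq j<N$, we have
$\alpha_j(\delta)\leq\delta^{CN}\bigl(1+\max_{i\leq j}\beta_i(2^{j-i+1}\delta)\bigr)$.
\end{proposition}

\begin{proof}
If $j=0$, then $V$ has at most $\delta^N$ points, and $p\mapsto\sum_{q\in V}|p-\pi q|$ is
suitable. Let $j\geq1$ and $n=j+1$.

\medskip\noindent$\bullet$ \emph{Reduction.}
Consider the equations
\[
P_1^2+\epsilon^3|q|^2=\epsilon^2+t_1,\qquad P_i=t_i\quad(i\geq2),
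\]
where $|t_i|\leq\epsilon^3$. For generic~$t$, Sard's theorem shows that their solution set is a
compact $(j,2\delta)$-manifold. As $\epsilon\to0$, every point of~$V$ and its tangent
space are limits of points and tangent spaces of these manifolds. Kinks pass to
limits. Hence we may suppose that $V$ is a \emph{compact} $(j,\delta')$-manifold,
with $\delta'=2\delta$, and that $\pi$ is generic.

\medskip\noindent$\bullet$ \emph{Critical points.}
Let $\xi(w)$ be the projection of $w\in\RR^n$ onto the cube $[-1,1]^n$. For
$p\in\RR^n$, define a continuous vector field on $V\times\RR^n$ by
\[
\Phi_p(q,w)=\bigl(-\pr_{T_qV}\pi^\top\xi(w),\ \pi q+w-\xi(w)-p\bigr).
\]
Its zeros stay in a compact set when $p$ does. Zeros with $\|w\|_\infty\leq1$ occur only
if $p=\pi q$. The others form the fiber over~$p$ of the mapping
$(q,w)\mapsto\pi q+w-\xi(w)$ on
\[
\cZ=\{(q,w):\ \|w\|_\infty>1,\ \xi(w)\perp\pi T_qV\}.
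\]
For $(q,w)\in\cZ$, the vector $\xi=\xi(w)$ lies in a relatively open proper
face~$F$ of the cube. This face is described by a nonempty index set~$I$ and signs
$\xi_i=s_i$, $i\in I$. If no $|w_i|$ equals~$1$, the Jacobian matrix of~$\Phi_p$ at
this zero, in the variables $(q,w_{I^c},w_I)$, is
\begin{equation}
\begin{pmatrix}B&-A^\top&0\\ A&0&0\\ *&0&\mathrm{Id}\end{pmatrix},
\label{eq:jac}
\end{equation}
where $A$ is the restriction of~$\pi_{I^c}$ to~$T_qV$, and $-B$ is the Hessian of
$\ps{\pi^\top\xi}{\cdot}$ on~$V$. We call $(q,w)$ \emph{regular} if no $|w_i|$ equals~$1$,
$\pi$ is injective on~$T_qV$, and \eqref{eq:jac} is invertible.

We claim that, for generic~$\pi$, the nonregular points of~$\cZ$ form a set of
dimension at most $n-1$. The set
\[
E_F=\{(\pi,q,\xi):\ q\in V,\ \xi\in F,\ \pi^\top\xi\perp T_qV\}
\]
is an analytic vector bundle over $V\times F$, of total dimension $nN+\dim F$. So its
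fiber~$\Pi_F$ over a generic~$\pi$ has dimension at most $\dim F=n-|I|$. Given~$\xi$, the
vector~$w$ has $|I|$ free coordinates. This settles the points where some
$|w_i|=1$.

The two other conditions express that analytic functions on~$E_F$ do not vanish. They
hold somewhere on each component of~$E_F$, as follows. In a component of~$V$, take a
point~$q$ farthest from~$0$. Then $\ps{q}{\cdot}$ has a nondegenerate local maximum on~$V$
at~$q$. Fix $\xi\in F$ and $i_0\in I$. Let the rows of~$\pi$ other than the row~$i_0$ be a
basis of~$T_qV$, and choose the remaining row so that $\pi^\top\xi=q$. Then $\pi$ is injective
on~$T_qV$, $B$ is positive definite and $A$ is onto, so \eqref{eq:jac} is invertible.
The conditions thus fail on a semialgebraic subset of~$E_F$ of smaller dimension,
and the claim follows from~(A3).

\medskip\noindent$\bullet$ \emph{The signed sum.}
Let $Y_1$ be the closure of the union of $\pi V$ and of the image of the nonregular
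points. Then $\dim Y_1\leq n-1$. For $p\notin Y_1$, the zeros of~$\Phi_p$ are regular,
finite in number, of index $\pm1$, and depend smoothly on~$p$. Put
\[
\psi(p)=\sum_{\Phi_p(q,w)=0}\ind(q,w)\,\|p-\pi q\|_1,\qquad p\notin Y_1 .
\]
At a zero, we have $\pi_{I^c}q=p_{I^c}$ and
$\|p-\pi q\|_1=\ps{\xi}{p-\pi q}=\ps{s}{p_I}-\ps{s}{\pi_Iq}$. As $\xi_I$ is locally
constant and $\xi\perp\pi T_qV$, the gradient of this expression with respect to~$p$ is~$\xi$.

A nonzero normal $(m_1(q),\ldots,m_n(q))$ to $\pi T_qV$ is given, up to signs, by the
Jacobian determinants of $(P_1,\ldots,P_{N-j},\pi)$ with one row of~$\pi$ deleted. These
have degree at most~$\delta'$. Near a regular zero, the equation $\xi\perp\pi T_qV$ is solved by
$\xi=s_{i_0}m/m_{i_0}$. Eliminating~$w$ leaves the square system
\[
P_1=\cdots=P_{N-j}=0,\qquad
s_im_i=s_{i_0}m_{i_0}\quad(i\in I\setminus\{i_0\}),\qquad
\pi_{I^c}q=p_{I^c},
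\]
whose Jacobian matrix is invertible because \eqref{eq:jac} is. This has two consequences.

First, there are at most $\delta'^N$ zeros for each face, so that
$|\nabla\psi|\leq\sqrt n\,3^n\delta'^N$. Second, $q$ moves on an
$(n-|I|,|I|\delta')$-manifold that depends only on~$F$, and $\pi_{I^c}$ provides local
coordinates on it. In these coordinates, the linear form $\ps{s}{\pi_Iq}$ has the gradient
$-\xi_{I^c}$, of norm less than~$\sqrt n$. Its Hessian is therefore dominated by that of
a convex function~$g_F$ on~$\RR^{I^c}$ with Lipschitz constant
$\sqrt n\,\beta_{n-|I|}(|I|\delta')$. Set
\[
g_0(p)=\delta'^N\sum_Fg_F(p_{I^c}),\qquad g=\psi+g_0 .
\]
Then $g$ is locally convex outside~$Y_1$. Since $|I|\leq2^{j-i}$ when $i=n-|I|$, its
gradient obeys the announced bound.

\medskip\noindent$\bullet$ \emph{Crossing $Y_1$.}
Let $Y_2$ be the closure of the set of points~$p$ of one of three kinds:
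\begin{enumerate}
\item the fiber of $\cZ$ over $p$ is infinite;
\item $p=\pi q$, where $\pi$ is not injective on $T_qV$;
\item $p=\pi q$, where $(q,\xi)\in\Pi_F$ for a face with $|I|\geq2$.
\end{enumerate}
We have $\dim Y_2\leq n-2$. For the first kind, regular points are isolated in their
fiber, so an infinite fiber contains a curve of nonregular points. For the second,
this is Sard's theorem. For the third, $\dim\Pi_F\leq n-2$.

Let $p_0\notin Y_2$. The zero set of~$\Phi_{p_0}$ consists of finitely many isolated
points, and of one segment $\{q_l\}\times[-\xi_l,\xi_l]$ for each of the finitely many
$q_l\in V$ with $\pi q_l=p_0$. Here $\xi_l\perp\pi T_{q_l}V$, one coordinate~$i_l$
of~$\xi_l$ has modulus~$1$, and the others have smaller modulus. The image of a
neighborhood of~$q_l$ is a smooth graph $p_{i_l}=\theta_l(p_{-i_l})$.

Let $p\notin Y_1$ be close to~$p_0$. A zero of~$\Phi_p$ near the segment has
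$I=\{i_l\}$. The equation $\pi_{-i_l}q=p_{-i_l}$ determines~$q$, and then~$w$. So there is
exactly one such zero. Its index is~$+1$, because $A$ is square and \eqref{eq:jac} has
determinant $(\det A)^2$. Hence
\begin{equation}
\psi(p)=\sum_l|p_{i_l}-\theta_l(p_{-i_l})|+\psi_0(p),
\label{eq:local}
\end{equation}
where $\psi_0$ collects the zeros that are near the isolated zeros of~$\Phi_{p_0}$. The number
of zeros in each cluster is bounded, and their total index is constant by~(A4). Therefore both
$\psi_0(p)$ and $\nabla\psi_0(p)=\sum\ind(q,w)\,\xi(w)$ have limits as $p\to p_0$.

It follows that $g$ extends continuously to the complement of~$Y_2$. Along a line that
misses~$Y_2$ and meets~$Y_1$ in a finite set, $g$ is piecewise convex and, by
\eqref{eq:local}, its derivative can only jump upwards. So $g$ is convex and Lipschitz
on this line. By (A3), such lines are dense among those of any given direction.
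Hence $g$ extends to a convex function on~$\RR^n$ with the announced Lipschitz
constant.

Finally, $\psi_0$ is Lipschitz and its gradient has a limit at~$p_0$, so it is
differentiable at~$p_0$. By~\eqref{eq:local}, we get
$g'(p_0;h)+g'(p_0;-h)\geq2|\ps{\xi_l}{h}|$, where $|\xi_l|\geq1$. This gives the required
kink when $\pi q\notin Y_2$, and the remaining cases follow by passing to the limit.
\end{proof}

\subsection{From kinks to Hessians}
\label{ss:beta}

We need two lemmas. For a smooth function~$u$, we put
$W_u=\nabla u\otimes\nabla u/|\nabla u|$, with the value~$0$ where $\nabla u=0$.

\begin{lemma}
\label{le:W}
Let $V$ be a $(j,\delta)$-manifold with $j\geq1$, let $x:\RR^N\to\RR^j$ be linear, and
let $u=a/b$ with $\deg a,\deg b\leq\delta$. Then
$[\one_{\{b\neq0,\,|u|<1\}}W_u]\leq2\alpha_{j-1}(2\delta)$ on~$U$.
\end{lemma}

\begin{proof}
For a regular value~$t$, the level set $S_t=\{u=t\}$ is an open subset of a
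$(j-1,2\delta)$-manifold. So some $\alpha_{j-1}(2\delta)$-Lipschitz convex function~$g_t$
has its unit normals~$\nu$ as kinks. Along a line of direction~$v$, the derivative
of~$g_t$ jumps by at least $|\ps{\nu}{v}|$ at each crossing. Integrating over parallel lines
gives $D^2g_t\succeq\nu\otimes\nu\,\mathcal H^{j-1}|_{S_t}$ in each chart, where
$\mathcal H^{j-1}$ is the surface measure. By the coarea formula, the integral of the right hand
side over $t\in(-1,1)$ is the field in the statement.
\end{proof}

The second lemma is a quantitative relative of the regular projection theorem of
Mostowski~\cite{Mos}.

\begin{lemma}
\label{le:dir}
Let $P$ be a squarefree polynomial of degree at most~$\Delta$ on~$\RR^j$, $j\geq2$, with
$P(0)\neq0$. Let $e$ be uniform on the unit sphere, and $\eta>0$. The probability that
the line~$\RR e$ contains a zero of~$P$ where $|\ps{\nabla P}{e}|\leq\eta|\nabla P|$ is at most
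$C\sqrt j\,\Delta^3\eta$.
\end{lemma}

\begin{proof}
We may suppose that $\Delta\eta$ is smaller than any given absolute constant.

\medskip\noindent$\bullet$
Let $j=2$. By symmetry, it suffices to consider the directions $(1,s)$ with $|s|\leq1$.
The polynomial $h(s,t)=P(t,ts)$ has no repeated factor. So the resultant of $h$
and~$\partial_th$ with respect to~$t$ is nonzero, and has at most $2\Delta^2$ complex roots. Suppose that
$s$ is at distance at least $\rho\in(0,1]$ from these roots. On the complex disc of center~$s$ and
radius~$\rho$, each root~$t(\cdot)$ of~$h$ is simple, holomorphic and nonzero. It is either
constant or takes each value at most $\Delta$ times. Thus, the image of~$\log t$ contains
no $\Delta+1$ points that are congruent modulo~$2\pi i$. By (A5), we get
$|t'(s)/t(s)|\leq C\Delta/\rho$.

The curve $\{P=0\}$ has the tangent vector $(t'/t)(1,s)+(0,1)$. The sine of its angle
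with $(1,s)$ is thus at least $\rho/(C\Delta)$. So every bad~$s$ is within $C\Delta\eta$ of a
root of the resultant, which proves the result.

\medskip\noindent$\bullet$
Let $j>2$. Almost every line misses the singular zeros, by~(A3). Draw a uniform unit
vector $e'\perp e$. Suppose that $e$ is bad, with a witness zero. With conditional
probability at least~$1/2$, we have $|\ps{\nabla P}{e'}|\geq|\nabla P|/(C\sqrt j)$ at this
zero. Then $e$ is bad, with parameter $C\sqrt j\,\eta$, for the squarefree part of
the restriction of~$P$ to the plane spanned by $e$ and~$e'$. Given this plane, $e$ is uniform
on its unit circle, and the case $j=2$ applies.
\end{proof}

\begin{proposition}
\label{pr:beta}
For $1\leq j<N$, we have
\[
\beta_j(\delta)\leq\delta^{CN}\bigl(\alpha_{j-1}(14\delta)+\beta_{j-1}(14\delta)
+\alpha_{j-2}(14\delta)\bigr).
\]
\end{proposition}

\begin{proof}
By scaling~$f$, we may take $t=1$. If $j=1$, then $|f''|=W_{f'}$ and Lemma~\ref{le:W}
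applies. Let $j\geq2$, $H=\nabla^2f$ and $U'=\{q\in U:|\nabla f|<1,\ H\neq0\}$.

\medskip\noindent$\bullet$ \emph{Walls.}
The set $U'$ is an increasing union of relatively compact open subsets
\[
\Omega=\{|\nabla f|^2<a_1,\ |H|^2>a_2,\ J^2>a_3,\ |q|^2<a_4\},
\]
where the $a_i$ are positive regular values and $a_1<1$. It suffices to bound
$[\one_\Omega H]$ independently of the~$a_i$.

We call \emph{walls} the four corresponding level sets in~$U'$, together with the level sets
$H_{ab}^2/|H|^2=\tau^2$ for all entries $H_{ab}$. Here $\tau$ runs through at most $Cj^2$
points of $(0,1)$ that leave no gap longer than $1/(100j^2)$, and for which $\tau^2$ is a regular value.
On a connected subset of~$\Omega$ that meets no wall, $H/|H|$ varies by at most
$1/(50j)$. There are at most $Cj^4$ walls, and each is an open subset of a
$(j-1,7\delta)$-manifold. By (A1), their images under~$x$ lie in the zero set of a
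squarefree polynomial~$P$ of degree $\Delta\leq\delta^{CN}$.

\medskip\noindent$\bullet$ \emph{Good directions.}
Let $q\in\Omega$ with $P(x(q))\neq0$, and let $e$ be a unit vector. Starting from~$q$, we lift the ray
$x(q)+\RR_+e$ to~$U$, until it first meets a wall, at a point~$q^*$. Such a point exists because
$\Omega$ is relatively compact in~$U'$. We call $(q,e)$ \emph{good} if
\[
|H(e,e)|\geq|H|/(2\sqrt j)\ \text{ at } q,\qquad
|\ps{\nabla P}{e}|>\eta|\nabla P|\ \text{ at } x(q^*).
\]
The first condition holds when $e$ is within~$1/4$ of a unit eigenvector for an eigenvalue of
largest modulus. This has probability at least~$9^{-j}$. By Lemma~\ref{le:dir}, we can
therefore choose $\eta=\delta^{-CN}$ so that, for each such~$q$, the good directions have
probability at least $9^{-j}/2$. If $(q,e)$ is good, then, on the whole path from $q$
to~$q^*$,
\begin{equation}
0<|H|\leq L\,|H(e,e)|,\qquad\text{where } L=4\sqrt j .
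\label{eq:L}
\end{equation}

\medskip\noindent$\bullet$ \emph{An identity.}
Fix~$e$, write $x=x'+ze$ with $x'\perp e$, and put $u=\partial_zf$. Then $|u|<1$,
$\nabla u=He$ and $u_z=H(e,e)$. Let $(q,e)$ be good. Along the path, the quadratic form
\[
S=H-\frac{\nabla u\otimes\nabla u}{u_z}
\]
has $e$ in its kernel, so we regard it as a form on~$e^\perp$. Near the path, the level
set $\{u=c\}$ is a graph $z=\theta(x',c)$, and $|\nabla_{x'}\theta|<L$ on the path by~\eqref{eq:L}.
The partial Legendre transform $\phi(x',c)=f(x',\theta)-c\,\theta$ satisfies
$\nabla^2_{x'}\phi=S$ and $\partial_c\phi=-\theta$. Hence
$\partial_cS=-\nabla^2_{x'}\theta$.

Near~$q^*$, the wall (the first one in a fixed list, if there are several) is a graph
$z=\zeta(x')$ with $1+|\nabla\zeta|^2<\eta^{-2}$. Let $\bar f$ and $\bar u$ be the restrictions of
$f$ and~$u$ to this graph, as functions of~$x'$. The chain rule gives
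$\nabla^2\bar f=S+\nabla\bar u\otimes\nabla\bar u/u_z+\bar u\,\nabla^2\zeta$. Altogether,
\begin{equation}
H(q)=\frac{\nabla u\otimes\nabla u}{u_z}(q)
+\int_{u(q)}^{u(q^*)}\nabla^2_{x'}\theta(x',c)\,dc
+\Bigl(\nabla^2\bar f-\bar u\,\nabla^2\zeta-\frac{\nabla\bar u\otimes\nabla\bar u}{u_z}\Bigr)(q^*).
\label{eq:id}
\end{equation}

\medskip\noindent$\bullet$ \emph{Domination.}
We regard each term of~\eqref{eq:id} as a field in~$q$, equal to zero when $(q,e)$ is not
good. The first term is~$W_u$ times a factor bounded by~$L$. By Lemma~\ref{le:W}, it
contributes at most $2L\,\alpha_{j-1}(2\delta)$.

Each other term comes from a field on a $(j-1)$-dimensional manifold with linear
coordinates~$x'$, evaluated at a point that has the same~$x'$ as~$q$. A convex function of~$x'$
that dominates this field also dominates the term in~\eqref{eq:id}, since the
exceptional values of~$x'$ form a null set. Now $\theta$, $\zeta$ and~$\bar f$ are restrictions
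of the linear forms $z$ and~$f$. So the integral contributes at most
$2L\,\beta_{j-1}(2\delta)$. For each wall, the terms in $\bar f$ and~$\zeta$ contribute at most
$2\eta^{-1}\beta_{j-1}(7\delta)$. Since $|\nabla\bar u|\leq\eta^{-1}L|u_z|$, the last term
contributes at most $2\eta^{-1}L\,\alpha_{j-2}(14\delta)$ for each wall, by Lemma~\ref{le:W}.

Thus $[\one_{\{(\cdot,e)\text{ good}\}}H]$ obeys the announced bound for every~$e$.
Averaging over~$e$, we obtain the bound for $[\one_\Omega H]$, at the price of a
factor $2\cdot9^j$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:kink}}
\label{ss:end}

Put $\delta_j=2D\cdot28^{N-1-j}$, and let $M_j$ be the largest of the numbers $1$,
$\alpha_i(\delta_i)$ and $\beta_i(2\delta_i)$ for $i\leq j$. We have
$14\cdot2\delta_j=\delta_{j-1}$ and $2^{j-i+1}\delta_j\leq2\delta_i$. So
Propositions~\ref{pr:alpha} and~\ref{pr:beta} give $M_0\leq\delta_0^{CN}$ and
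$M_j\leq\delta_0^{CN}M_{j-1}$. Hence
$\log\alpha_{N-1}(2D)\leq CN^2\log\delta_0\leq CN^2(N+\log D)$, and it remains to take for~$\pi$
the identity mapping. \qed

\medskip
The recursion never forms equations for projections or for pairs of points. This is why the
degrees are only multiplied by a constant at each step, instead of being squared.

\section{Construction of the source norm}
\label{sec:norm}

The function of Theorem~\ref{th:kink} is too steep to serve as a regularizer. We use it
in \S\ref{ss:pack} to prove a packing inequality. In \S\ref{ss:transport}, only the logarithm of
the constant in this inequality matters. The norm is obtained in \S\ref{ss:proof}.

We work in~$\CC^d$, regarded as the Euclidean space~$\RR^{2d}$. The reason is that the
set~$\cV^\circ$ of regular points of a complex algebraic cone~$\cV$ is dense in~$\cV$. For
$x\in\cV^\circ$, we denote the tangent space by~$T_x$.

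\subsection{Almost flat classes and a packing inequality}
\label{ss:pack}

Here, $\cV$ has degree at most~$D$, and all its components have dimension~$k$. The Zariski
closure~$\cV^+$ of $\cV+\cV+\cV$ has dimension at most~$3k$ and degree at most~$D^3$, by~(A1). It
contains $\cV+T_x$ for all $x\in\cV^\circ$, because tangent vectors are limits of multiples of chords.

\begin{lemma}
\label{le:classes}
Let $K\geq1$. There are a partition of~$\cV^\circ$ into at most
\[
\exp\bigl(Ck^3(k+\log D)+Ck\log(2dK)\bigr)
\]
classes, and vectors $c(x)$ with $|c(x)|\leq1/K$, such that any two points $x,x'$ of the same
class satisfy
\begin{equation}
\ps{c(x)-c(x')}{x-x'}\geq K\dist(x'-x,T_x)+K\dist(x'-x,T_{x'}).
\label{eq:class}
\end{equation}
\end{lemma}

\begin{proof}
\noindent$\bullet$ \emph{Projection.}
Let $\pi:\RR^{2d}\to\RR^{12k}$ be a standard Gaussian matrix. Put $a=10\sqrt{kd}$ and
$\epsilon=1/(24a^2D)$. With probability at least~$3/4$, the operator norm of~$\pi$ is at
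most~$a$. For a unit vector~$h$, we have $\PP(|\pi h|\leq2a\epsilon)\leq(2a\epsilon)^{12k}$. By
(A2), the probability that this happens at some point of an $\epsilon$-net of the unit vectors
of~$\cV^+$ is at most $D^3(12a^2\epsilon)^{6k}\leq1/2$. We fix a realization where neither bad
event occurs, and divide it by~$a\epsilon$. We obtain a mapping~$\pi$, of norm at most
$1/\epsilon$, such that $|\pi h|\geq|h|$ on~$\cV^+$. Since $x\in T_x$, it follows that $\pi$ is
injective on~$T_x$ and that
\begin{equation}
\dist\bigl(\pi(x'-x),\pi T_x\bigr)\geq\dist(x'-x,T_x),\qquad\forall x,x'\in\cV^\circ .
\label{eq:proj}
\end{equation}

\medskip\noindent$\bullet$ \emph{Kinks in all normal directions.}
Let $O$ be a set of $2k+1$ coordinates. The set $\pi_O\cV$ is contained in a complex linear image
of the product of~$\cV$ with its complex conjugate. By (A1), it lies in the zero set of a real
squarefree polynomial of degree at most~$D^2$. Let $g_O$ be given by Theorem~\ref{th:kink}
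for this polynomial, and put $Z(p)=\sqrt{2k+1}\sum_Og_O(p_O)$. This function has a Lipschitz
constant $\Lambda\geq1$ with $\log\Lambda\leq Ck^2(k+\log D)$.

Let $x\in\cV^\circ$, and let $I$ index a largest $2k\times2k$ minor of a basis of~$\pi T_x$. By
Cramer's rule, $\pi T_x$ is the orthogonal complement of vectors
\[
\nu_i=e_i-\sum_{l\in I}a_{il}e_l\quad(i\notin I),\qquad\text{where } |a_{il}|\leq1 .
\]
We have $|\nu_i|\leq\sqrt{2k+1}$ and $\sum_i|\ps{\nu_i}{h}|\geq\dist(h,\pi T_x)$ for all~$h$. For
$O=I\cup\{i\}$, the mapping~$\pi_O$ sends a neighborhood of~$x$ onto a smooth hypersurface with
normal~$\nu_i$ at~$\pi_Ox$. Nonsingular zeros of the polynomial are dense in this hypersurface,
by~(A3). So $g_O$ has the kink $\nu_i/|\nu_i|$ at~$\pi_Ox$. By~\eqref{eq:kink}, there is
$b(x)\in\partial Z(\pi x)$ such that
\[
Z(\pi x+h)\geq Z(\pi x)+\ps{b(x)}{h}+\tfrac12\dist(h,\pi T_x),\qquad\forall h .
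\]

\medskip\noindent$\bullet$ \emph{Classes.}
Write this inequality for $(x,x')$ and for $(x',x)$, add, and use~\eqref{eq:proj}. We find that
$x\mapsto2K\pi^\top b(x)$ satisfies~\eqref{eq:class}. Cover the ball of radius~$\Lambda$
in~$\RR^{12k}$ by at most $(6K^2\Lambda/\epsilon)^{12k}$ balls of radius $\epsilon/(2K^2)$.
Classify~$x$ by the first ball that contains~$b(x)$. If $b_0$ is the center of this ball, put
$c(x)=2K\pi^\top(b(x)-b_0)$.
\end{proof}

\begin{proposition}
\label{pr:pack}
Let $X\subset\cV^\circ$ be finite. Let $(A_x)_{x\in X}$ be compact subsets of the centered ball of
radius~$4d$ such that $\ps{y-y'}{x-x'}\geq0$ for all $y\in A_x$ and $y'\in A_{x'}$. Then
\[
\sum_{x\in X}\PP\bigl(\pr_{T_x}G\in\pr_{T_x}A_x\bigr)
\leq\exp\bigl(Ck^3(k+\log D)+Ck\log(2d)\bigr).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{le:classes} with $K=16d$. Denote by $w_x$ the term of index~$x$, and put
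\[
\hat A_x=\{v:\ \pr_{T_x}(v-c(x))\in\pr_{T_x}A_x,\ |\pr_{T_x^\perp}v|\leq4d\}.
\]
We have $\PP(|\pr_{T_x^\perp}G|\leq4d)\geq1/2$. On the ball of radius~$4d$, a shift of length at most
$1/K$ divides the Gaussian density by less than~$2$. Hence $\gamma(\hat A_x)\geq w_x/4$.

Every $v\in\hat A_x$ can be written $y+c(x)+\nu$, with $y\in A_x$, $\nu\perp T_x$ and
$|\nu|\leq K$. If $x\neq x'$ are in the same class, \eqref{eq:class} therefore gives
$\ps{v-v'}{x-x'}\geq0$ for $v\in\hat A_x$ and $v'\in\hat A_{x'}$. So $\hat A_x\cap\hat A_{x'}$ lies in a
hyperplane, and the sum of the~$w_x$ over a class is at most~$4$.
\end{proof}

\subsection{Transport cells are large on average}
\label{ss:transport}

Let $\cV_r$ be an algebraic cone of degree at most~$D_r$ that contains~$\Sigma_r$. We may suppose
that $k_r\leq d$, and that all components of~$\cV_r$ have dimension~$k_r$. Indeed, adding a
generic line to a smaller component and taking the closure raises its dimension by one, and
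does not raise its degree.

Let $X$ be a finite subset of $\bigcup_r\cV_r^\circ$. For $x\in X$, let $r(x)$ minimize~$\kappa_r$
among the~$r$ such that $x\in\cV_r^\circ$, and let $T_x$ refer to~$\cV_{r(x)}$. For $h\in\RR^X$, put
\[
C_x(h)=\{y:\ \ps{y}{x'-x}\leq h_{x'}-h_x,\ \forall x'\in X\},\qquad
F_x(h)=\EE\dist\bigl(G,C_x(h)\bigr).
\]
These are the cells of semidiscrete optimal transport~\cite{AHA}. Estimators built from
transport of a Gaussian law are also used in~\cite{IES}.

\begin{proposition}
\label{pr:average}
There is an absolute constant~$C_0$ with the following property. For every positive
probability vector~$\mu$ on~$X$, there is $h\in\RR^X$ such that
\[
\sum_x\mu_xF_x(h)\leq C_0\sum_x\mu_x\sqrt{\kappa_{r(x)}} .
\]
\end{proposition}

\begin{proof}
By (A7), we can choose $h$ so that the cells $C_x=C_x(h)$ have Gaussian measures~$\mu_x$.

Take a $1/(4d)$-net of the unit vectors of~$\cV_r^+$, as in~(A2). For a suitable
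$t_r\leq C\sqrt{\kappa_r}$, the probability that $\ps{G}{v}>t_r$ for some~$v$ in this net is at
most $1/(8dr^2)$. Let $\cG$ be the set of~$y$ such that $|y|\leq4d$, and $\ps{y}{v}\leq t_r$ for all~$r$ and
all~$v$ in the net of index~$r$. Then $\gamma(\cG^c)\leq1/(2d)$, and
$|\pr_{T_x}y|\leq t_{r(x)}+1$ for $y\in\cG$. Put $A_x=C_x\cap\cG$.

\medskip\noindent$\bullet$
The points~$x$ with $\gamma(A_x)<\mu_x/2$ have total mass at most~$1/d$. For them, we use
$F_x(h)\leq\EE|G|+\EE\bigl[|G|\bigm|G\in C_x\bigr]$. By the Cauchy--Schwarz inequality, they
contribute at most $\sqrt{2d}/d+\sqrt2\leq3$ to the sum.

\medskip\noindent$\bullet$
Let $\gamma(A_x)\geq\mu_x/2$, $r=r(x)$, and $w_x=\PP(\pr_{T_x}G\in\pr_{T_x}A_x)$. By Fubini's
theorem, there is $p\in\pr_{T_x}A_x$ such that
$\PP(p+\pr_{T_x^\perp}G\in A_x)\geq\mu_x/(2w_x)$. Independently, $|\pr_{T_x}G|\leq2\sqrt{k_r}$ with
probability at least~$1/2$. Hence
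\[
\PP\bigl(\dist(G,C_x)\leq t_r+1+2\sqrt{k_r}\bigr)\geq\frac{\mu_x}{4w_x},
\]
and (A6) gives $F_x(h)\leq C\sqrt{\kappa_r}+\sqrt{2\log(4w_x/\mu_x)}$.

By the definition of the cells, the sets~$A_x$ satisfy the assumption of
Proposition~\ref{pr:pack}. So there are numbers $W_r\geq1$, with $\log W_r\leq C\kappa_r$, such
that $\sum_{r(x)=r}w_x\leq W_r$. The numbers $\tilde w_x=w_x/(r(x)^2W_{r(x)})$ have a sum at
most~$2$, and
\[
\sqrt{\log(4w_x/\mu_x)}\leq\sqrt{\log(4r^2W_r)}+1+\tilde w_x/\mu_x .
\]
We multiply by~$\mu_x$, sum over~$x$, and use $\kappa_r\geq1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{ss:proof}

\noindent$\bullet$ \emph{All points of a finite set.}
Put $b_r=C_0\sqrt{\kappa_r}+1$. Each $F_x$ is convex, because
$C_x(th+(1-t)h')\supset tC_x(h)+(1-t)C_x(h')$ for $t\in(0,1)$. Suppose that no~$h$ satisfies
$F_x(h)<b_{r(x)}$ for all $x\in X$. By separation of convex sets, there is a probability
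vector~$\mu$ such that $\sum\mu_xF_x(h)\geq\sum\mu_xb_{r(x)}$ whenever all the $F_x(h)$ are finite.
Mix $\mu$ with a small multiple of the uniform vector, and apply
Proposition~\ref{pr:average}. As $F_x\geq0$, we get a contradiction. So we can fix~$h$ with
$F_x(h)<b_{r(x)}$ on~$X$.

\medskip\noindent$\bullet$ \emph{A Lipschitz convex function.}
For a convex function~$R$, write $F(R,x)=\EE\dist(G,\partial R(x))$. Let $b=\max_rb_r$. By Jensen's
inequality, $\dist(0,C_x(h))\leq b$. So the projection of~$G$ onto~$C_x(h)$ has norm at most
$b+|G|$. Choose $\rho>0$, independently of~$X$, with $\EE[(b+|G|)\one_{|G|>\rho}]\leq1$, and put
\[
R_X(z)=\max\{h_x+\ps{y}{z-x}:\ x\in X,\ y\in C_x(h),\ |y|\leq b+\rho\}.
\]
This function is convex and $(b+\rho)$-Lipschitz. For $x\in X$, we have $R_X(x)=h_x$, and
$\partial R_X(x)$ contains the points of~$C_x(h)$ of norm at most $b+\rho$. Hence
$F(R_X,x)\leq b_{r(x)}+1$.

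\medskip\noindent$\bullet$ \emph{Limits.}
By (A8) and Fatou's lemma, $F(R,x)$ is lower semicontinuous in $(R,x)$ among functions with a
common Lipschitz constant. Let $X$ increase to a set whose intersection with each~$\cV_r^\circ$ is dense
in~$\cV_r$. A limit~$R$ of the functions $R_X-R_X(0)$ satisfies
\begin{equation}
F(R,x)\leq b_r+1,\qquad\forall r,\ \forall x\in\cV_r ,
\label{eq:R}
\end{equation}
singular points included. As the~$\cV_r$ are cones, \eqref{eq:R} holds for $R(t\,\cdot)/t$, hence for
its limit as $t\downarrow0$, which is sublinear. As they are symmetric and $F$ is convex in~$R$, it
holds for the even part of this limit, which is a seminorm. It also holds, on~$\Sigma_r$, for the
restriction of this seminorm to~$\RR^d$, since we can project both~$G$ and the subgradients
onto~$\RR^d$. Adding~$|\cdot|$ raises~$F$ by at most~$1$, and yields a strictly convex norm. The
variance of the distance is at most~$1$ by~(A6), and \eqref{eq:main} follows.

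\medskip\noindent$\bullet$ \emph{A single model.}
By (A1), the span~$E$ of a $(k,D)$-model has dimension at most~$kD$. We apply the result
in~$E$, where the term $k\log(2kD)$ is absorbed by $k^3(k+\log D)$. Then we extend the norm
to~$\RR^d$ by $\tn{\pr_Ex}+L|\pr_{E^\perp}x|+|x|$, with $L$ so large that
$\EE(|G|-L)_+^2\leq1$. \qed

\section{Exact recovery and denoising}
\label{sec:recovery}

We now feed Theorem~\ref{th:main} into the standard arguments of \cite{CRPW,Tropp}
and~\cite{OH}.

\begin{corollary}
Let $\Sigma_1,\ldots,\Sigma_s$ be as in Theorem~\ref{th:main}, and let $\Gamma$ be positive
definite. There is a norm $\tn{\cdot}$, depending only on these data, with the following property.
Let $x\in\Sigma_r$ and $t>0$, and let $A$ have $m\geq C(\kappa_r+t)$ independent rows of
law~$\mathcal N(0,\Gamma)$. With probability at least $1-e^{-t}$, for all $\epsilon\geq0$ and all~$y$
with $|y-Ax|\leq\epsilon$, every solution~$\hat x$ of
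\[
\min\{\tn{z}:\ |Az-y|\leq\epsilon\}
\]
satisfies $|\Gamma^{1/2}(\hat x-x)|\leq4\epsilon/\sqrt m$. In particular, $\hat x=x$ when $\epsilon=0$.
For a single model, $\kappa_1$ can be replaced by $k^3(k+\log D)$.
\end{corollary}

\begin{proof}
The sets $\Gamma^{1/2}\Sigma_r$ are $(k_r,D_r)$-models, so we may suppose that $\Gamma$ is the
identity. Let $\mathcal D$ be the cone generated by the vectors $z-x$ with $\tn{z}\leq\tn{x}$. For a
unit vector $h\in\mathcal D$ and $v\in\partial\tn{\cdot}(x)$, we have $\ps{v}{h}\leq0$, hence
$\ps{G}{h}\leq|G-v|$. So the Gaussian width of~$\mathcal D$ is at most $\sqrt{C\kappa_r}$. By (A6),
$|Ah|\geq\sqrt m\,|h|/2$ on~$\mathcal D$, with the stated probability. Finally,
$\hat x-x\in\mathcal D$ and $|A(\hat x-x)|\leq2\epsilon$.
\end{proof}

When $\Sigma_r$ is a closed symmetric cone that spans~$\RR^d$, \eqref{eq:capra} shows that the same
statement holds for the generated norm $\tn{\cdot}_{\Sigma_r}$. Moreover, for $x\neq0$ and $\epsilon=0$, a
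Lagrange multiplier provides a nonzero Capra-subgradient of~$\delta_{\Sigma_r}$ at~$x$ in the range
of~$A^\top$.

\begin{corollary}
Let $\tn{\cdot}$ be the norm of Theorem~\ref{th:main}. For $\theta\in\RR^d$ and $\sigma>0$, the
minimizer~$\hat\theta$ of $z\mapsto\frac12|\theta+\sigma G-z|^2+\sigma\tn{z}$ satisfies
\[
\EE|\hat\theta-\theta|^2\leq\min_r\bigl(\dist^2(\theta,\Sigma_r)+C\sigma^2\kappa_r\bigr).
\]
\end{corollary}

\begin{proof}
Let $x\in\Sigma_r$ and $v\in\partial\tn{\cdot}(x)$. By monotonicity of the subdifferential,
$\ps{\hat\theta-\theta}{\hat\theta-x}\leq\sigma\ps{G-v}{\hat\theta-x}$. Expanding squares gives
$|\hat\theta-\theta|^2\leq|x-\theta|^2+\sigma^2|G-v|^2$. We minimize over~$v$ and
apply~\eqref{eq:main}.
\end{proof}

\section{Conclusion}

The freedom in the source norm is enough to turn every algebraic notion of sparsity into an exact
convex program. The number of measurements is polynomial in the dimension of the model and
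logarithmic in its degree, whatever the coordinates. Convexity alone therefore never forces an
exponential loss in the number of measurements, as the usual relaxations of the tensor rank might
suggest.

We have not determined whether the factor~$k^3$ can be removed. It enters only through
Proposition~\ref{pr:pack}, and any better constant there carries over to
Theorem~\ref{th:main}. We also leave open the recovery of all points of the model with one
measurement matrix.

\appendix
\section{Background}
\label{app}

\paragraph{Algebraic and semialgebraic sets.}
\begin{itemize}
\item[(A1)] The common complex zeros of polynomials of positive degrees $d_1,\ldots,d_c$ form a set of degree at
most $d_1\cdots d_c$. The degree is multiplicative under Cartesian products. Taking the Zariski
closure of a linear image increases neither the dimension nor the degree. A proper algebraic
subset of degree~$D$ lies in the zero set of a nonzero polynomial of degree at most~$D$
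\cite{Hei}. For its real points, this polynomial can be taken real and squarefree. An
irreducible cone of dimension~$k$ and degree~$D$ spans at most $k+D-1$ dimensions~\cite{Har}.

\item[(A2)] For $0<\epsilon\leq1$, the unit vectors of an algebraic cone of dimension at most~$k$ and
degree~$D$ have an $\epsilon$-net of at most $D(3/\epsilon)^{2k}$ points. Indeed, in a ball of
radius~$\rho$ centered on it, a component of dimension~$l$ and degree~$\Delta$ has a volume between
$\omega\rho^{2l}$ and $\Delta\omega\rho^{2l}$, where $\omega$ is the volume of the unit ball
of~$\CC^l$ (Lelong; see~\cite{Chi}). One then counts disjoint balls of radius~$\epsilon/2$.

\item[(A3)] Closures and semialgebraic images of a semialgebraic set do not have larger dimension. If
the fibers of a semialgebraic mapping have dimension at least~$a$ over a set of dimension~$b$,
its domain has dimension at least $a+b$. The image of the set where a smooth semialgebraic mapping
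has rank less than~$j$ has dimension less than~$j$. The singular zeros of a squarefree polynomial
on~$\RR^j$ have dimension at most $j-2$. See~\cite{BCR}.
\end{itemize}

\paragraph{Topology and complex analysis.}
\begin{itemize}
\item[(A4)] An isolated zero of a continuous vector field on a manifold has an index, equal to the
sign of the Jacobian determinant when the latter exists and is nonzero. If a small perturbation
has finitely many zeros in an isolating neighborhood, their indices add up to this index~\cite{Dei}.

\item[(A5)] If $\varphi$ is holomorphic on the disc of center~$s$ and radius~$\rho$, its image contains a
disc of radius $\rho|\varphi'(s)|/C$ (Bloch and Landau; see~\cite{Con}).
\end{itemize}

\paragraph{Gaussian measure and convexity.}
\begin{itemize}
\item[(A6)] If $\varphi$ is $1$-Lipschitz, then $\varphi(G)$ has variance at most~$1$, and
$\PP(\varphi(G)\leq\EE\varphi(G)-t)\leq e^{-t^2/2}$ for $t\geq0$ \cite{Led}. The Gaussian width~$w$ of a
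cone is the mean of the supremum of~$\ps{G}{h}$ over its unit vectors. If $A$ is a standard Gaussian
matrix with $m$ rows, then, with probability at least $1-e^{-t^2/2}$, we have
$|Ah|\geq(\sqrt{m-1}-w-t)|h|$ on the cone (Gordon; see~\cite{Tropp}).

\item[(A7)] For every positive probability vector~$\mu$ on a finite set~$X$, there is~$h$ such that
$\gamma(C_x(h))=\mu_x$ for all~$x$ \cite{AHA}. It suffices to minimize
$h\mapsto\EE\max_x(\ps{G}{x}-h_x)+\sum_x\mu_xh_x$.

\item[(A8)] The $\Lambda$-Lipschitz convex functions that vanish at~$0$ form a compact set for locally
uniform convergence. If $g_l\to g$ in this set, $p_l\to p$, and $y_l\in\partial g_l(p_l)$ tends to~$y$,
then $y\in\partial g(p)$.
\end{itemize}

\end{document}
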